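# Entropic Bundle Algorithms Below Their Tolerance: Exponential Versus Cubic Complexity with Full Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabbadj's entropic bundle algorithm with an absolute test moves its centre once the model error falls below a tolerance. The known estimate guarantees no accuracy beyond that tolerance. We study what happens beyond it when all cuts are kept, the step λ is constant, the objective is M-Lipschitz, the kernel is strongly convex and the feasible set is compact. Every accuracy ε is then reached, even without null steps. For the Shannon entropy on the simplex of R^d, started at the barycentre, the number of steps is at most exp(8λM²/ε) times a polynomial in 1/ε and ln d. We construct examples with ln d = O(ε⁻²) that need exp(cλM²/ε) steps whenever the tolerances exceed a fixed multiple of ε. For the quadratic kernel on a ball of radius R, with such tolerances and unrestricted dimension, the worst case has exact order λM⁴R²/ε³ as ε → 0.

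**Key words:** nonsmooth optimization, bundle method, entropic distance, proximal cutting planes, lower bound.

**2020 Mathematics Subject Classification:** 90C25 · 90C60 · 65K05

## 1. INTRODUCTION

We are concerned with the problem

$$(P):\quad \min\{f(x),\ x\in R^d\},\qquad f=F+\Psi_X,$$

where F is a finite convex function and X is a closed convex set. A bundle method replaces F by a cutting-plane model φ and computes proximal points of φ from a centre x_n. Kiwiel [8] and Kabbadj [7] use for this the entropic distance

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

In Algorithm 3 of [7], a trial point y becomes the new centre when F(y) − φ(y) ≤ α_n. Euclidean forms of this rule appear in [1, 5]. The convergence result [7, Theorem 4.6] assumes α_n → 0. For a constant step λ and α_n ≤ α, the argument of [7, Proposition 3.4] gives

$$\min_{1\le n\le N}f(x_n)-f^*\le \frac{D_h(x^*,x_0)}{\lambda N}+\alpha. \tag{1}$$

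We ask how far the term α can be improved. For the two-cut model E₂ of [7], it cannot be improved beyond a factor 2 (Remark 4.4). For the model E₁, which keeps all cuts, it can be removed on a compact X, and we determine the cost.

Let T(ε) be the first n with f(x_n) ≤ f* + ε. Fix λ and the Lipschitz constant M, and let ε → 0. We prove the following bounds, in which c and C are universal positive constants.

| Kernel and set | All problems, all tolerances | Some problem, if all α_n ≥ Cε |
|---|---|---|
| entropy, simplex, start at the barycentre | T(ε) = O(ε⁻² ln d) · exp(8λM²/ε) | T(ε) ≥ exp(cλM²/ε), with ln d = O(ε⁻²) |
| quadratic, ball of radius R | T(ε) ≤ CλM⁴R²/ε³ | T(ε) ≥ cλM⁴R²/ε³, with d depending on ε |

With α_n = ε/2, the same algorithm solves our entropic examples in a number of oracle calls polynomial in 1/ε. So does mirror descent with a suitable step [2, 14]. Thus changing the tolerance by a constant factor can make the cost exponential.

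Earlier complexity results rely on null steps to make the model accurate. For the Euclidean descent test, Kiwiel [9] obtained O(ε⁻³); see [6, 12, 13] for later developments. Liang and Monteiro [11] obtained O(ε⁻²) with an absolute test whose tolerance is of order ε. When α_n = +∞ there are no null steps, and the algorithm is the proximal cutting-plane method of [3, Section 5.3]. Methods of that type are analysed for smooth objectives in [15]. For nonsmooth objectives, we know of no earlier dimension-free bound for this method at accuracies much smaller than λM².

Our upper bounds use a later iterate as the comparison point. A related device appears in the analysis of the level method [10]. Our examples use a new direction at every step, as is usual since [14]. The difficulty is to keep doing so for much longer than the optimal oracle complexity.

We use the following notation:

1. Ψ_X is the indicator function of X;
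2. f* is the optimal value and x* is a minimizer;
3. ‖·‖ is a norm on R^d and ‖·‖_* is its dual;
4. t₊ = max(t, 0) and Λ = λM².

## 2. PRELIMINARIES

Let S be open and convex, with X ⊂ S̄. We use three hypotheses.

- **H₁:** h is continuous and strictly convex on S̄, and continuously differentiable on S.
- **H₂:** D_h(u,x) ≥ ½‖u − x‖² for u ∈ X and x ∈ X ∩ S.
- **H₃:** for every finite polyhedral convex φ and every x ∈ X ∩ S, the point

$$\operatorname{prox}_\varphi(x)=\arg\min_{y\in X}\{\varphi(y)+\lambda^{-1}D_h(y,x)\}$$

exists and lies in S.

The setting of [7] has X = S̄. Remark 4.4 transfers our examples to that setting, with the restriction λM ≤ 1 in the entropic case.

**Lemma 2.1.** [4] If y = prox_φ(x), then for all u ∈ X,

$$\lambda(\varphi(u)-\varphi(y))\ge D_h(u,y)+D_h(y,x)-D_h(u,x).$$

This is the optimality condition at y combined with the three-point identity.

**Definition 2.2.** For a starting point x₀, the radius and the diameter of X are

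$$\Omega=\sup_{u\in X}D_h(u,x_0),\qquad \Delta=\sup_{u\in X,\ x\in X\cap S}D_h(u,x).$$

The radius is finite when X is compact, but the diameter need not be. Hypotheses H₁–H₃ hold in both examples below.

**Example 2.3.** Let h₀(x) = ½‖x‖₂², and let X be the Euclidean ball of radius R centred at 0. The norm is ‖·‖₂, and Δ = 2R².

**Example 2.4.** Let h₁(x) = Σ(x_i ln x_i − x_i), let X be the unit simplex, and let x₀ be its barycentre. Pinsker's inequality gives H₂ for ‖·‖₁. Here Ω = ln d and Δ = +∞. If φ = ⟨a,·⟩, then prox_φ(x) is the vector (x_i e^{−a_i}) normalized to have sum 1.

## 3. MAIN RESULTS

This section gives upper bounds that do not depend on the tolerances. Section 4 gives the corresponding lower bounds.

**Assumptions A:**

(i) H₁–H₃ hold and (P) has a solution.

(ii) At y ∈ X, the oracle returns F(y) and g(y) ∈ ∂F(y) with ‖g(y)‖_* ≤ M.

The *cut at y* is the affine function F(y) + ⟨g(y), · − y⟩. The method below is Algorithm 3 of [7] with a constant step and the model E₁, initialized by the cut at the starting point.

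---

**Algorithm 1: Entropic bundle algorithm with full memory**

1. Input: x₀ ∈ X ∩ S, λ > 0 and tolerances α_n ∈ (0, +∞]. Let φ be the cut at x₀, and let n = 1.
2. Compute y = prox_φ(x_{n−1}) and the error F(y) − φ(y).
3. If the error is at most α_n, set x_n = y and ψ_n = φ, and increase n by 1. Otherwise the step is null.
4. Replace φ by the maximum of φ and the cut at y. Go to 2.

---

We write v_n = ψ_n(x_n). Note that ψ₁ ≤ ψ₂ ≤ … ≤ F, and that ψ_n majorizes the cut at x_{n−1}.

**Proposition 3.1.** (Cost of one step) Under Assumptions A, computing x_n from x_{n−1} takes at most 2 + 4Λ²/α_n² oracle calls.

*Proof.* Let y, y′ be consecutive trial points for this centre, and let m, m′ be the optimal values of their subproblems. Lemma 2.1 gives m′ ≥ m + D_h(y′,y)/λ.

The second model contains the cut at y, so its error at y′ is at most 2M‖y′ − y‖. If y′ is rejected, it follows that m′ − m > α_n²/(8Λ).

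The model contains the cut at the centre, so all these optimal values lie in [F(x_{n−1}) − Λ/2, F(x_{n−1})]. Hence at most 4Λ²/α_n² trial points after the first are rejected. □

**Proposition 3.2.** (Estimates for the model values) Under Assumptions A, for n ≥ 1 and 0 ≤ k < m,

$$F(x_{n-1})-v_n\le M\|x_n-x_{n-1}\|\le\Lambda, \tag{2}$$

$$\lambda\sum_{n=k+1}^m(v_n-f^*)\le D_h(x^*,x_k), \tag{3}$$

$$\sum_{n=k+1}^m\big[\lambda(v_n-v_m)+D_h(x_n,x_{n-1})\big]\le D_h(x_m,x_k). \tag{4}$$

*Proof.* The cut at x_{n−1} gives the first inequality in (2). Lemma 2.1 with u = x_{n−1}, together with H₂, gives ‖x_n − x_{n−1}‖² ≤ λ(F(x_{n−1}) − v_n). The second inequality follows.

For (3), take u = x* in Lemma 2.1, use ψ_n(x*) ≤ f*, and sum. For (4), take u = x_m, use ψ_n(x_m) ≤ ψ_m(x_m) = v_m for n ≤ m, and sum. □

Inequality (3) gives (1). Inequality (4) is the additional information supplied by memory.

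**Theorem 3.3.** Suppose that Assumptions A hold, and let ε > 0. For arbitrary tolerances:

(a) If Ω < ∞, then

$$T(\varepsilon)\le\Big(2+\frac{2\Omega}{\lambda\varepsilon}+\frac{16M^2\Omega}{\varepsilon^2}\Big)\exp\Big(\frac{8\lambda M^2}{\varepsilon}\Big).$$

(b) If Δ < ∞, then

$$T(\varepsilon)\le\frac{144\,\lambda M^4\Delta}{\varepsilon^3}+\frac{2\Delta}{\lambda\varepsilon}.$$

*Proof.* Let N be an integer with 1 ≤ N ≤ T(ε), and put w_n = f* + ε − v_n for n ≤ N. By (2) and H₂,

$$w_n\le\Lambda,\qquad \lambda^{-1}D_h(x_n,x_{n-1})\ge (w_n)_+^2/(2\Lambda).$$

The function G(w) = w − w₊²/(2Λ) is concave, and it is nondecreasing for w ≤ Λ. For k < m ≤ N, inequalities (4) and (3) give

$$w_m\le\frac1{m-k}\sum_{n=k+1}^mG(w_n)+\frac{D_h(x_m,x_k)}{\lambda(m-k)}, \tag{5}$$

$$\frac1{m-k}\sum_{n=k+1}^m w_n\ge\varepsilon-\frac{D_h(x^*,x_k)}{\lambda(m-k)}. \tag{6}$$

(a) Let s_m = (w₁ + … + w_m)/m and m₀ = ⌈2Ω/(λε) + 16M²Ω/ε²⌉. We may assume N > m₀. For m ≥ m₀, (6) gives s_m ≥ ε/2, and hence Ω/(λm) ≤ s_m²/(4Λ). Jensen's inequality in (5), with k = 0, yields

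$$w_m\le s_m-s_m^2/(4\Lambda).$$

Since s_{m−1} = s_m + (s_m − w_m)/(m − 1), we obtain for m > m₀

$$\frac1{s_m}-\frac1{s_{m-1}}\ge\frac1{4\Lambda(m-1)+s_m}\ge\frac1{4\Lambda m}.$$

Summing over m gives

$$\frac2\varepsilon\ge\frac1{4\Lambda}\ln\frac{N+1}{m_0+1},$$

which proves (a).

(b) Suppose that w_n ≤ 4Λ/j for all k < n ≤ N, where j ≥ 4. This holds for j = 4 and k = 0. Apply (5) to windows of length p_j = ⌈M²Δj²/(4Λ²)⌉. For k + p_j ≤ m ≤ N,

$$w_m\le G(4\Lambda/j)+\frac{\Delta}{\lambda p_j}\le4\Lambda\Big(\frac1j-\frac1{j^2}\Big)\le\frac{4\Lambda}{j+1}.$$

By induction, w_n ≤ ε/2 for all k* < n ≤ N, where

$$k^*=\sum_{4\le j<8\Lambda/\varepsilon}p_j\le\frac{8\Lambda}\varepsilon\Big(1+\frac{16M^2\Delta}{\varepsilon^2}\Big).$$

Since ε < f(x₀) − f* ≤ M√(2Δ), we have k* ≤ 144λM⁴Δ/ε³. If N > k*, then (6) with k = k* and m = N gives N − k* ≤ 2Δ/(λε). □

## 4. ANALYSIS OF THE WORST CASES

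We first give a criterion for a prescribed sequence to be a run of Algorithm 1. We then apply it to the two kernels.

**Lemma 4.1.** Let x₀, …, x_{N−1} be distinct points of X ∩ S. Let ℓ₀, …, ℓ_{N−1} be affine functions, and put F = max ℓ_k. Suppose that:

(i) ℓ_k(x_n) ≤ ℓ_n(x_n) for all k and n;

(ii) for 1 ≤ n < N, some a_n ∈ conv{ℓ₀, …, ℓ_{n−1}} satisfies x_n = prox_{a_n}(x_{n−1}) and ℓ_k(x_n) ≤ a_n(x_n) for all k < n;

(iii) ℓ_n(x_n) − a_n(x_n) ≤ α_n for 1 ≤ n < N.

If the oracle returns ∇ℓ_n at x_n, then Algorithm 1 produces x₁, …, x_{N−1} without null steps.

*Proof.* By (i), ℓ_n is a cut of F at x_n. Suppose that the centre is x_{n−1} and the model is max_{k<n} ℓ_k. By (ii), this model majorizes a_n and agrees with it at x_n. Its proximal point is therefore x_n, which is accepted by (iii). □

The run is unchanged if F is replaced by a larger convex function with the same values at these points.

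**Theorem 4.2.** There are universal constants c, C > 0 with the following property. Let λ, M > 0 and 0 < ε ≤ c·min(M, λM²). In the setting of Example 2.4, there exist a dimension d with

$$\ln d\le C\Big(\frac{M^2}{\varepsilon^2}+\frac{\lambda M^2}{\varepsilon}\Big),$$

a polyhedral F, and an oracle with ‖g‖_∞ ≤ M, such that

$$T(\varepsilon)\ge\exp(c\lambda M^2/\varepsilon)\qquad\text{whenever all }\alpha_n\ge C\varepsilon .$$

In the construction, the coordinates are divided into blocks that receive the mass in turn. Block i has a cost η_i that grows only like ln i. These small costs act on the weights from the first step onward, which keeps later blocks light until their turn. The model value therefore rises only logarithmically in time.

*Proof.* We first take λ = 1 and identify linear forms with vectors. Let 0 < δ ≤ ½, and let J be an integer larger than a suitable universal constant. Put

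$$\kappa=\tfrac12\big[(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\big],\qquad\kappa'=-\tfrac12\ln(1-\delta^2).$$

For a random sign σ, the mean of ln(1 + δσ) is κ if σ has mean δ, and −κ′ if σ has mean 0. The power series give δ²/2 ≤ κ ≤ κ′ ≤ 2δ²/3. Set

$$L=\lceil34/\kappa\rceil,\qquad\gamma=\frac\kappa4-\frac{\ln(4/3)}L,\qquad Q=8\ln J,\qquad N=JL.$$

Then κ/5 ≤ γ ≤ κ/4 and Lγ ≥ 8.

*Step 1: the costs.* Let η₁ = … = η₄ = 0 and η̄₄ = 0. For q ≥ 4, define

$$(q+1)\eta_{q+1}=q\eta_q+\bar\eta_q+\gamma,\qquad\bar\eta_{q+1}=\tfrac34\bar\eta_q+\tfrac14\eta_{q+1},\qquad A_q=\bar\eta_q+\tfrac\kappa4. \tag{7}$$

The differences z_q = η_q − η̄_q satisfy z₄ = 0 and

$$\eta_{q+1}-\bar\eta_q=\frac{qz_q+\gamma}{q+1}=\tfrac43z_{q+1},\qquad \eta_{q+1}-\eta_q=\frac{\gamma-z_q}{q+1}.$$

By induction, 0 ≤ z_q ≤ 3γ/4. Consequently

$$\frac{\gamma}{4(q+1)}\le\eta_{q+1}-\eta_q\le\frac\gamma{q+1},\qquad \eta_{q+1}\le A_q\le\eta_q+\frac\kappa4,\qquad0\le A_{q+1}-A_q\le\frac\kappa{16}. \tag{8}$$

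In particular, η_i is nondecreasing and 0 ≤ η_i ≤ γ ln i.

*Step 2: the trajectory.* The coordinates are the pairs (i,σ) with 1 ≤ i ≤ J² and σ ∈ {−1,1}^{5L}. Thus d = J²2^{5L}. We call i the block, and write η for the vector with entries η_i.

For 1 ≤ n ≤ 4L, put

$$a_n(i,\sigma)=\eta_i+\kappa-\ln(1+\delta\sigma_n).$$

For 4 ≤ q < J, *phase q* consists of the steps n = qL + j with 1 ≤ j ≤ L. At these steps, put

$$a_n(i,\sigma)=\begin{cases}A_q,&i<q,\\A_q-\ln(1+\delta\sigma_{4L+j}),&i=q,\\\eta_i,&i>q.\end{cases}$$

Let x₀ be uniform and x_n = prox_{a_n}(x_{n−1}) for n ≤ N. We regard x_k as a probability distribution. Given the block, the signs are independent. A sign has mean δ if it was used in that block at a step n ≤ k, and mean 0 otherwise. In particular, the x_k are distinct.

The factor 1 + δσ has mean 1 on an unused sign. Hence the mass p_k(i) of block i is proportional to a weight π_k(i) that evolves as follows. Initially π₀ = 1. A step multiplies π(i) by e^{−A_q} if the step is in phase q and i ≤ q, and by e^{−η_i} otherwise.

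We need three facts.

**(a)** *For 4 ≤ q < J and k ≥ qL, conditionally on i ≤ q, block q has probability ¼ and η has mean η̄_q.*

The proportions among these blocks do not change after time qL, so it suffices to consider k = qL. The claim holds for q = 4. If it holds for q, then by (7) the blocks i ≤ q have, at time (q+1)L, total weight

$$4e^{-qL\eta_q-LA_q}=3e^{-(q+1)L\eta_{q+1}}. \tag{9}$$

This is three times the weight of block q + 1, which proves the claim for q + 1.

**(b)** *Let qL ≤ k < (q+1)L, and let P_k be the mass of the blocks i ≤ q. Then p_k(i) ≤ P_k/3 for i > q, and P_k ≥ 3/5.*

Since A_q ≥ η_{q+1}, the ratio p_k(q+1)/P_k is nondecreasing during the phase. By (9), it ends at 1/3. For i > q, (8) and Lγ ≥ 8 give

$$\frac{p_k(i)}{p_k(q+1)}=e^{-k(\eta_i-\eta_{q+1})}\le\Big(\frac{q+2}{i+1}\Big)^{2q}.$$

Each ratio is at most 1, and their sum is at most 1 + (q+2)/(2q−1) ≤ 2. Thus 1 − P_k ≤ 2P_k/3.

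**(c)** *For 5 ≤ i < J and k < iL, we have p_k(i−1) ≥ ¾ p_k(i).*

For k < (i−1)L, this follows from η_{i−1} ≤ η_i. Otherwise it follows from (a) and (b).

Now put β_n = a_n − η. By the definition of κ and fact (a),

$$\beta_n(x_k)=0\qquad(k\ge n). \tag{10}$$

For k < n, we have β_n(x_k) = Σ_i p_k(i) β̄_n(i), where β̄_n is the uniform average of β_n over σ. For n ≤ 4L it equals κ + κ′. In phase q it is

$$\bar\beta_n(i)=(A_q-\eta_i)\mathbf 1_{i\le q}+\kappa'\mathbf 1_{i=q}.$$

By (8), for large J,

$$0\le\bar\beta_n\le\eta_J+\kappa+\kappa'\le\kappa\ln J. \tag{11}$$

Let o_k = β_{k+1}(x_k). It equals κ + κ′ for k < 4L, and P_k(κ + κ′)/4 otherwise. Hence

$$\tfrac3{10}\kappa\le o_k\le\tfrac73\kappa. \tag{12}$$

*Step 3: the cuts.* Define

$$\ell_0=a_1,\qquad\ell_n=a_n+Q(a_{n+1}-a_n)\quad(1\le n<N).$$

Since a_{n+1} = (1 − 1/Q)a_n + ℓ_n/Q, each a_n is a convex combination of earlier cuts. By (10), for 1 ≤ k < N,

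$$\ell_n(x_k)=\eta(x_k)=a_k(x_k)\quad(n<k),\qquad\ell_k(x_k)=\eta(x_k)+Qo_k. \tag{13}$$

This proves condition (ii) of Lemma 4.1. For condition (i), it remains to show that ℓ_n(x_k) ≤ ℓ_k(x_k) when n > k.

Let ρ = (β_{n+1} − β_n)(x_k). The formula for β̄_n shows that ρ = 0 unless n = iL with i ≥ 4, and that ρ ≤ 0 when n = 4L. For n = iL with i ≥ 5, we use (8), then (c), and then (b) if k ≥ 4L:

$$\rho\le\frac\kappa{16}+\Big(\frac\kappa4+\kappa'\Big)p_k(i)-\kappa'p_k(i-1)\le\frac\kappa{16}+\frac{\kappa+\kappa'}4p_k(i)\le\frac\kappa{16}+\frac{o_k}3.$$

By (12), ρ ≤ o_k − κ/8 in every case. For k ≥ 1, (11) and (13) therefore give

$$\ell_n(x_k)\le\eta(x_k)+\kappa\ln J+Q(o_k-\kappa/8)=\ell_k(x_k).$$

For k = 0, we have ℓ₀(x₀) = η(x₀) + κ + κ′. If n ≤ 4L, then ρ ≤ 0, so ℓ_n(x₀) ≤ ℓ₀(x₀). If n > 4L, then β_{n+1} is supported on the blocks i < J, whose initial mass is at most 1/J. By (11), for large J,

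$$\ell_n(x_0)-\eta(x_0)\le Q\beta_{n+1}(x_0)\le8\kappa(\ln J)^2/J\le\kappa .$$

This completes condition (i).

*Step 4: gaps, errors and slopes.* Let z be x_N conditioned on i < J. The reasoning for (10) gives β_n(z) = 0 for all n. Thus

$$f^*\le F(z)=\eta(z)\le\eta_J\le\tfrac14\kappa\ln J.$$

For 1 ≤ k < N, (12) and (13) give F(x_k) − F(z) ≥ 2κ ln J. For k = 0, note that at least half of the blocks have i ≥ J²/2, and at most a fraction 1/J have i < J. By (8), for large J,

$$F(x_0)-F(z)\ge\eta(x_0)-\eta_J\ge\frac\gamma8\ln\frac J4-\frac{\gamma\ln J}J\ge\frac{\gamma\ln J}{10}.$$

Hence

$$F(x_k)-F(z)\ge\frac{\delta^2\ln J}{100}\qquad(0\le k<N). \tag{14}$$

The model errors are Qo_k ≤ 13δ² ln J.

Finally, |ln(1 ± δ)| ≤ 1.4δ and κ ≤ δ/3. With (8), this gives ‖a_n‖_∞ ≤ δ ln J and ‖a_{n+1} − a_n‖_∞ ≤ 2.8δ + κ ≤ 3.2δ. Therefore

$$\|\ell_n\|_\infty\le27\,\delta\ln J. \tag{15}$$

*Step 5: the parameters.* The function F/λ with step λ produces the same iterates. Choose

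$$J=\big\lfloor\exp(10^{-5}\lambda M^2/\varepsilon)\big\rfloor,\qquad\delta=\frac{\lambda M}{30\ln J}.$$

For c small enough, J is as large as required, δ is comparable to ε/M, and δ ≤ ½. By (15), the slopes of F/λ are at most M. By (14), its gaps are at least λM²/(90000 ln J) > ε. Its model errors are at most Cε.

Lemma 4.1 now gives T(ε) ≥ JL ≥ exp(cλM²/ε). The bound on the dimension follows from ln d = 2 ln J + 5L ln 2 and L = O(δ⁻²). □

**Theorem 4.3.** There is a universal c > 0 with the following property. Let λ, M, R > 0, and let ε be sufficiently small in terms of these. In the setting of Example 2.3, with x₀ = 0, there exist a dimension d and an M-Lipschitz polyhedral F such that

$$T(\varepsilon)\ge c\,\frac{\lambda M^4R^2}{\varepsilon^3}\qquad\text{whenever all }\alpha_n\ge24\varepsilon .$$

*Proof.* We first take λ = 1. Let B ≥ 10 and L ≥ 100B ln B be integers, and let N = ⌈BL/4⌉.

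*Step 1: the trajectory.* Step n will use the average of the cuts with indices in [b_n, n), where

$$b_n=0\quad(n\le3B),\qquad b_n=2jB\quad\big((2j+1)B<n\le(2j+3)B,\ j\ge1\big).$$

The length r_n = n − b_n is at most 3B, and it exceeds B when n > B. For 1 ≤ n ≤ N and m > n, put

$$\omega_{nm}=\frac{\#\{k\in[b_n,n):m\le k+L\}}{r_n}.$$

Then 0 ≤ ω_{nm} ≤ 1. Moreover ω_{nm} = 1 for m − n ≤ L − 3B, and ω_{nm} = 0 for m − n ≥ L.

Let p_n = BL/n for n ≤ B, and p_n = 0 for n > B. Using a finite orthonormal family of vectors e_{nm} and e_n, define

$$x_t=\sum_{1\le n\le t<m}\sqrt{\omega_{nm}}\,e_{nm}+\sum_{1\le n\le t}\sqrt{p_n}\,e_n\qquad(0\le t\le N).$$

These points are distinct, x₀ = 0, and

$$\|x_t\|^2\le\tfrac12L^2+BL(1+\ln B)\le L^2,\qquad\|x_n-x_{n-1}\|^2\le2L+p_n. \tag{16}$$

Let a_n(y) = n + ⟨x_{n−1} − x_n, y − x_n⟩. On the ball of radius L, we have x_n = prox_{a_n}(x_{n−1}). Expanding the scalar product gives

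$$a_n(x_t)=n+\sum_{n<m\le t}\omega_{nm}\qquad(t\ge n), \tag{17}$$

$$a_n(x_t)=n+p_n+\sum_{m>n}\omega_{nm}+\sum_{1\le i\le t}\omega_{in}\qquad(t<n). \tag{18}$$

*Step 2: the cuts.* Define ℓ₀, …, ℓ_{N−1} by the triangular system

$$r_na_n=\sum_{b_n\le k<n}\ell_k\qquad(1\le n\le N). \tag{19}$$

Thus ℓ₀ = a₁. For n ≥ 1,

$$\ell_n=\begin{cases}a_{n+1}+r_n(a_{n+1}-a_n),&b_{n+1}=b_n,\\a_{n+1}+B(a_{n+1}-a_n)+2B(a_{n-B}-a_n),&n=3B,5B,\dots\end{cases} \tag{20}$$

Each cut is a signed sum of at most three functions r_j a_j. By (16), r_j‖∇a_j‖ ≤ 3B√(2L). Hence

$$\|\nabla\ell_n\|\le13B\sqrt L. \tag{21}$$

*Step 3: the values of the cuts at x_t.* For earlier cuts, we claim that

$$\ell_k(x_t)=\min(t,k+L)\qquad(k<t). \tag{22}$$

Indeed, if n ≤ t and b_n ≤ k < n, then

$$\min(t,k+L)=n+\#\{m\in(n,t]:m\le k+L\}.$$

By (17), these numbers solve the first t equations of (19) evaluated at x_t. The solution is unique, so (22) holds. Since a_t(x_t) = t, condition (ii) of Lemma 4.1 follows.

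For the current cut, (19) and (22) give

$$\ell_t(x_t)=t+r_{t+1}\big(a_{t+1}(x_t)-t\big).$$

By (18), the bracket lies between p_{t+1} + L − 3B and p_{t+1} + 2L. Considering t < B and t ≥ B separately, we obtain

$$0.97\,BL\le\ell_t(x_t)-t\le6BL. \tag{23}$$

For later cuts, define for n > t

$$u_n=n+L+\#\{1\le i\le t:n-i<L\}.$$

Then u_n ≤ N + 2L and u_{n+1} − u_n ∈ {0,1}. By (18),

$$u_n-6B\le a_n(x_t)-p_n\le u_n.$$

In the first case of (20), the terms involving p contribute (r_n + 1)p_{n+1} − r_n p_n ≤ 0. Thus ℓ_n(x_t) ≤ N + 2L + 3B(6B + 1).

In the second case, the terms involving p vanish, and a_{n−B}(x_t) − a_n(x_t) ≤ 6B. For t < n − B, this follows from the last display. For t ≥ n − B, it follows from a_{n−B}(x_t) ≤ t < a_n(x_t). Thus ℓ_n(x_t) ≤ N + 2L + B(6B + 1) + 12B².

In both cases,

$$\ell_n(x_t)\le N+2L+21B^2\le0.67\,BL<\ell_t(x_t).$$

So condition (i) of Lemma 4.1 holds, and ℓ_t is the only active cut at x_t. By (22), F(x_N) = N. By (23),

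$$F(x_t)-F(x_N)\ge BL/2\qquad(0\le t<N). \tag{24}$$

*Step 4: the parameters.* Put s = R/L. Replace x_t by sx_t and F by (s²/λ)F(·/s). This gives a run with step λ in the ball of radius R. Choose

$$B=\Big\lfloor\frac{\lambda M^2}{700\varepsilon}\Big\rfloor,\qquad L=\Big\lceil\frac{R^2B}{4\lambda\varepsilon}\Big\rceil.$$

For small ε, the conditions on B and L hold. Moreover:

- by (21), the slopes are at most 13RB/(λ√L) ≤ M;
- by (23), the model errors are at most 6R²B/(λL) ≤ 24ε;
- by (24), the gaps are at least R²B/(2λL) > ε.

Lemma 4.1 gives T(ε) ≥ BL/4 ≥ R²B²/(16λε), which has the stated order. □

**Remark 4.4.**

(i) *Theorem 4.3 also holds for X = R^d.* Replace F by max{F, F(x_N) + M(‖·‖ − R)}. The run is unchanged, and all minimizers lie in the ball of radius R.

(ii) *For λM ≤ 1, Theorem 4.2 also holds on the whole nonnegative orthant*, with the same starting point. In Step 2, replace a_n(y) by a_n(y) − ν_n(Σy − 1), where

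$$\nu_n=-\ln\langle x_{n-1},e^{-a_n}\rangle\in[0,\kappa\ln J].$$

The proximal points on the orthant are then the same x_n, and all values on the simplex are unchanged. The slopes in (15) increase by at most Qκ ln J ≤ δ ln J, so Step 5 still applies. Replacing F by max{F, F(z)} makes z a minimizer, with D_h(z,x₀) ≤ ln d.

(iii) *If λ ≥ 1/ε, Theorem 4.2 gives T(ε) ≥ d^{c′}* for a universal c′ > 0. On those examples, the number of steps is at least a power of the dimension.

(iv) *Theorem 3.3 fails for the two-cut model E₂*, which keeps only the aggregate cut and the newest cut. Take h₀ in R², F = μ‖·‖_∞, r = λμ/2, and the ball of radius 2r. At the points (r,r), (−r,r), (−r,−r), (r,−r), let the oracle return μe₁, μe₂, −μe₁, −μe₂ respectively.

Starting from (r,r), the newest cut sends each point to the next one in this cycle. The previous cut has the same value −μr at the new point, so it does not change the step, and the new aggregate is the newest cut. With α_n = α = λμ², every step is accepted and the gap remains α/2 forever.

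## 5. CONCLUSION

For a constant step, a Lipschitz objective, a strongly convex kernel and a compact feasible set, full memory removes the error term α from (1). When all tolerances exceed a fixed multiple of the target accuracy ε, the worst-case cost as ε → 0 is as follows.

(i) For the entropy on simplices with ln d = O(ε⁻²), started at the barycentre, ln T(ε) has exact order λM²/ε.

(ii) For the quadratic kernel on a ball of radius R, in unrestricted dimension, T(ε) has exact order λM⁴R²/ε³.

These results concern the best objective value among the centres. We have not determined the best constant in the exponent in (i), or whether the centres themselves converge when the tolerances are not summable.

## REFERENCES

[1] A. Auslender, Numerical methods for nondifferentiable convex optimization, Mathematical Programming Study 30 (1987), 102–126.

[2] A. Beck and M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Operations Research Letters 31 (2003), 167–175.

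[3] D. P. Bertsekas, Convex Optimization Algorithms, Athena Scientific, 2015.

[4] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM Journal on Optimization 3 (1993), 538–543.

[5] R. Correa and C. Lemaréchal, Convergence of some algorithms for convex minimization, Mathematical Programming 62 (1993), 261–275.

[6] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, SIAM Journal on Optimization 33 (2023); arXiv:2105.07874.

[7] S. Kabbadj, Entropic Bundle Algorithms.

[8] K. C. Kiwiel, A bundle Bregman proximal method for convex nondifferentiable minimization, Mathematical Programming 85 (1999), 241–258.

[9] K. C. Kiwiel, Efficiency of proximal bundle methods, Journal of Optimization Theory and Applications 104 (2000), 589–603.

[10] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, Mathematical Programming 69 (1995), 111–147.

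[11] J. Liang and R. D. C. Monteiro, A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes, SIAM Journal on Optimization 31 (2021); arXiv:2003.11457.

[12] F.-Y. Liao and Y. Zheng, Revisiting proximal bundle methods: improved rates under Hölder smoothness, arXiv:2609.15806, 2026.

[13] Z. Lin and Z. Zhang, Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480, 2026.

[14] A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] Yu. Nesterov and M. I. Florea, Gradient methods with memory, Optimization Methods and Software 37 (2022), 936–953.
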